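# A Direct Proof of Oracle Efficiency for Online Cox Regression Using a Linear Averaging Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

COLSA (Hu et al., 2026) fits the Cox model to a data stream while the degree of a polynomial sieve for the log-baseline hazard grows. Its convergence rate and semiparametric efficiency were derived from the general theory of sieve M-estimation. We give a direct proof of both. Up to a second-order remainder, the estimation error obeys a linear recursion with deterministic coefficients, and one short stability lemma controls this recursion. No entropy bound, M-theorem or pooled-data estimator is needed. The proof covers the original range of growth rates, assumes no smoothness of the censoring law, and is uniform in the number of batches. The bounds hold outside an event whose probability vanishes as the first batch grows. Such an event is unavoidable, because the first update can fail to have a solution.

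## 1. Introduction

Survival data often arrive in batches that cannot be stored or pooled. The partial likelihood of Cox (1972) is awkward in this setting, since its risk sets tie every batch to all the others. Hu et al. (2026) avoid risk sets by using the full likelihood with a Bernstein sieve. Their estimator, COLSA, replaces past batches by a quadratic summary and raises the degree as data accumulate. Their main result (Theorems 4.1 and 4.2) is that it converges at the usual sieve rate and estimates the regression coefficient efficiently.

The original argument compares COLSA with the pooled sieve estimator. One induction bounds a likelihood gap, so that the rate theory of Shen & Wong (1994) applies. A second bounds the pooled score, so that the M-theorem of Tang et al. (2023) applies. Both imported results rest on empirical process theory.

In this work we study the error $z_k=\tilde\theta_k-\theta_0$ itself. With batch sizes $n_j$ and cumulative size $N_k$, a single induction gives

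$$N_kz_k=\sum_{j\le k}\big(G_j\xi_j+n_jb_j+n_jK_jz_{j-1}\big)+R_k. \tag{1}$$

Here $\xi_j$ is the score of batch $j$ at the truth, $b_j$ is the sieve approximation error, and $R_k$ is of second order. The operators $G_j\approx I$ and $K_j\approx0$ are deterministic. Thus the error is an average of noise and bias, with a small linear feedback. Taking norms in (1) gives the rate, and pairing (1) with the efficient direction gives the normal limit.

## 2. Related Work

**Renewable Sieve Estimation.** The renewable update is due to Luo & Song (2020), and pre-estimation at a higher degree to Quan & Lin (2024). Hu et al. (2024, 2026) developed the method for the Cox model. The 2026 paper contains the only earlier argument we know for the theorems below, and we use none of its lemmas. Its inductions pass $O_p$ statements from batch to batch without tracking constants. Its last step uses a smoothness of the least favorable direction that is not among its conditions, together with $q\nu>1/2$, which its hypotheses exclude. Our proof needs neither.

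**Other Online Estimators.** The closest work outside survival analysis is Yi et al. (2026). They transport curvature between spline spaces by $L^2$ projection and obtain a nonparametric rate from a growing initial sample. Lee et al. (2026) analyze warm-started one-pass updates in parametric models, and Chen et al. (2026) analyze gradient descent with a growing sieve in partially linear models. These results do not cover COLSA.

**Sources of the Technique.** Writing a Newton-type recursion as an average plus a remainder is standard in stochastic approximation (Fabian, 1978; Bercu et al., 2020). Localizing a concave sieve likelihood by comparing $L^2$ and uniform norms is as in Huang (2001), and pairing with a Riesz representer is as in Shen (1997). The projection identity in Lemma 3.1 is due to Lutterkort et al. (1999). Lemma A.4 follows the approach to mean convergence of Pollard (1948) and Muckenhoupt (1969). The polynomial bound inside it is of the type obtained by Geronimus (1961) and Badkov (1992). We include a proof and claim no novelty for it.

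## 3. Methodology

### 3.1. Problem Formulation

Batch $k$ contains $n_k\ge1$ observations $(X_{ki},Y_{ki},\Delta_{ki})$, i.i.d. within and across batches. The sizes are deterministic, and $N_k=n_1+\dots+n_k$. The condition $n_k=O(N_{k-1})$ of Hu et al. is written as $N_k\le\kappa N_{k-1}$ for $k\ge2$, with $\kappa>1$.

Given $X=x\in\mathbb R^d$, the event time is independent of censoring and has log-hazard $\theta_0(x,t)=x^\top\beta_0+g_0(t)$. Follow-up ends at $\tau$, the observed time is $Y\le\tau$, and $\Delta$ indicates an event.

Let $\Theta$ be the space of functions $u(x,t)=x^\top u_\beta+u_g(t)$ with $u_g\in L^2[0,\tau]$. The log-likelihood of batch $k$ is

$$\ell_k(\theta)=\sum_i\Big\{\Delta_{ki}\theta(X_{ki},Y_{ki})-\int_0^{Y_{ki}}e^{\theta(X_{ki},t)}dt\Big\}.$$

Its derivative is the linear form $U_k(\theta)$, and its negative second derivative is the bilinear form $H_k(\theta)$.

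### 3.2. Online Renewable Estimation without Coordinates

The active degree is $p_k=\lfloor c_0N_k^\nu\rfloor$ and the shadow degree is $\bar p_k=\lfloor\rho c_0N_k^\nu\rfloor$. We take $\rho\ge\kappa^\nu$, so that $p_k\le\bar p_{k-1}$. Let $V_k$ consist of those $u\in\Theta$ for which $u_g$ is a polynomial of degree at most $p_k$. The COLSA estimate $\tilde\theta_k\in V_k$ solves

$$U_k(\tilde\theta_k)[v]=\tilde H_{k-1}[\tilde\theta_k-\tilde\theta_{k-1},v]\qquad\text{for all }v\in V_k. \tag{2}$$

Here $\tilde H_0=0$, so $\tilde\theta_1$ is the sieve maximum likelihood estimate. As in Section 3.4 and Algorithm 1 of Hu et al., $\tilde H_{k-1}$ is stored as a matrix in the Bernstein basis of degree $\bar p_{k-1}$. It is lifted to degree $\bar p_k$ by applying the pseudoinverse of the degree elevation matrix to both arguments, and then $H_k(\tilde\theta_k)$ is added.

Let $P_j:\Theta\to\Theta$ keep $u_\beta$ and replace $u_g$ by its $L^2[0,\tau]$ projection onto polynomials of degree at most $\bar p_j$.

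**Lemma 3.1** (Accumulated Hessian). *The stored matrix represents the form*

$$\tilde H_k[u,v]=\sum_{j\le k}H_j(\tilde\theta_j)[P_ju,P_jv]. \tag{3}$$

*Proof.* Rescale to $\tau=1$, and let $R$ elevate degree $p$ to $p'$. The $i$th Bernstein coefficient of $t^m$ in degree $p'$ is $\binom im/\binom{p'}m$. The integral of $t^m$ against the $i$th basis function is proportional to $(i+1)\cdots(i+m)$. Both are polynomials of exact degree $m$ in $i$. Hence a coefficient vector is orthogonal to the range of $R$ exactly when its polynomial is $L^2$-orthogonal to all polynomials of degree at most $p$.

So $R^\dagger$ and the $L^2$ projection are left inverses of $R$ with the same kernel, and they coincide. Now (3) follows by induction, since $P_jP_{k-1}=P_j$ for $j<k$. □

## 4. Theoretical Guarantees

As in Hu et al., the error of $\theta=(\beta,g)$ is measured by $d(\theta,\theta_0)=|\beta-\beta_0|+\|g-g_0\|_{L^2}$.

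### 4.1. Regularity Conditions

(A1) The function $g_0$ lies in the Hölder class $\mathcal S^q([0,\tau])$, with $q\ge2$.

(A2) The covariate $X$ is bounded and $\operatorname{Var}(X)$ is nonsingular.

(A3) Almost surely, $\Pr(Y\ge\tau\mid X)\ge\delta_0>0$.

These follow from conditions (C1)–(C6) of Hu et al. Indeed, (C2) gives (A1) and (C4) gives (A3). Taking expectations in (C5) bounds $\operatorname{Var}(X)$ below by a positive multiple of $E(XX^\top)$, so (C3) gives (A2).

Define

$$w(t)=E\big[1(Y\ge t)e^{\theta_0(X,t)}\big],\qquad \mu(t)=E\big[X1(Y\ge t)e^{\theta_0(X,t)}\big]/w(t).$$

The efficient score and efficient information of the Cox model are

$$\ell^*=\Delta\{X-\mu(Y)\}-\int_0^Y\{X-\mu(t)\}e^{\theta_0(X,t)}dt,\qquad \mathcal I=E[\ell^*\ell^{*\top}].$$

The display in (C6) writes the risk set with a transformed time in place of $Y$. The theorem of Hu et al. concerns the efficient information, and their Appendix D.3 uses the function $\mu$ above, so we read their $I(\beta_0)$ as $\mathcal I$.

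### 4.2. Main Results

The constants $C,\eta,\eta'>0$ and the threshold for $\rho$ depend on the batch sizes only through $\kappa$.

**Theorem 4.1** (Consistency). *Assume (A1)–(A3) and $0<\nu<1/(2q)$, and put $r=\min\{q\nu,(1-\nu)/2\}$. For $\rho$ sufficiently large, there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le C\exp(-n_1^\eta/4)$ on which every update (2) has a unique solution, and*

$$E\big[d(\tilde\theta_k,\theta_0)1_{\mathcal E}\big]\le CN_k^{-r}\qquad\text{for all }k\ge1.$$

*In particular, $d(\tilde\theta_k,\theta_0)=O_p(N_k^{-r})$ as $n_1\to\infty$, for any choice of $k$.*

**Theorem 4.2** (Asymptotic Normality & Oracle Efficiency). *Suppose also that $\nu>1/(2(q+1))$. For $\rho$ sufficiently large, $\mathcal E$ can be chosen so that*

$$E\Big[\Big|\sqrt{N_k}(\tilde\beta_k-\beta_0)-\frac1{\sqrt{N_k}}\sum_{j\le k}\sum_i\mathcal I^{-1}\ell^*_{ji}\Big|1_{\mathcal E}\Big]\le CN_k^{-\eta'}\qquad\text{for all }k\ge1.$$

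*In particular, $\sqrt{N_k}(\tilde\beta_k-\beta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$ as $n_1\to\infty$, for any choice of $k$.*

**Remark (The First Batch).** The requirement $n_1\to\infty$ is unstated in the original theorems, but they cannot hold without it. With probability at least $\delta_0^{n_1}$, the first batch contains no event. Then $U_1(\theta)[1]<0$ for every $\theta$, and the estimator does not exist. Our statements therefore give the original conclusions along *every* sequence of designs for which COLSA exists with probability tending to one. The first batch may grow arbitrarily slowly relative to $N_k$, and all later batches may have size one.

**Remark (A Fixed Stream).** Suppose $n_1$ is fixed and large enough that $\Pr(\mathcal E)>0$, and let $k\to\infty$. Then the rate and the normal limit both hold conditionally on $\mathcal E$. This follows from the two displayed bounds, because the central limit theorem for i.i.d. sums remains valid given any fixed event of positive probability (Rényi, 1958).

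The proofs are in Appendix A.

## 5. Conclusion

The rate and efficiency of COLSA both follow from the linear recursion (1). The recursion also explains the tuning conditions. A large $\rho$ makes the feedback small, and the stated range of $\nu$ makes the remainder and the bias in $\tilde\beta_k$ of smaller order than $N_k^{-1/2}$. We do not determine how small $\rho$ may be, nor what happens outside $\mathcal E$ when the iterates happen to exist.

## A. Proof of Main Theorems

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom, do not depend on $k$, and depend on the batch sizes only through $\kappa$. We may assume that $n_1$ exceeds any such constant, since otherwise the bounds hold with $\mathcal E=\emptyset$. In particular $p_k\asymp N_k^\nu$. Comparison with an integral gives

$$\sum_{j\le k}n_jN_j^{-\alpha}\le\frac{N_k^{1-\alpha}}{\min(1,1-\alpha)}\qquad(\alpha<1), \tag{4}$$

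which we use for all sums over batches.

For a function $f(x,t)$, put

$$\Lambda_k(f)=\sum_i\int_0^{Y_{ki}}(fe^{\theta_0})(X_{ki},t)\,dt,\qquad M_k(f)=\sum_i\Delta_{ki}f(X_{ki},Y_{ki})-\Lambda_k(f).$$

Then

$$U_k(\theta_0+z)[v]=M_k(v)-\Lambda_k\big((e^z-1)v\big),\qquad H_k(\theta_0+z)[u,v]=\Lambda_k(e^zuv). \tag{5}$$

Let $\Lambda=E\Lambda_k/n_k$. We work in $L^2(\Lambda)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For bounded $f$, the counting process martingale (Andersen & Gill, 1982) gives $EM_k(f)=0$ and $EM_k(f)^2=n_k\|f\|^2$.

Let $\Pi_k$ be the orthogonal projection onto $V_k$, and let $b_k=\Pi_k\theta_0-\theta_0$. We identify linear and bilinear forms on $V_k$ with vectors and operators. The vector $\xi_k\in V_k$ representing $M_k$ has mean zero and covariance $n_kI$.

**Lemma A.1** (Elementary bounds). *Let $u\in\Theta$ and $\theta\in V_k$.*

(i) *We have $\|u\|\asymp|u_\beta|+\|u_g\|_{L^2}$, and each subject contributes $O(\|u\|^2)$ to $\Lambda_k(u^2)$.*

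(ii) *Some element of $V_k$ is within $O(p_k^{-q})$ of $\theta_0$ in the uniform norm.*

(iii) *We have $\|\theta\|_\infty\lesssim p_k\|\theta\|$ and $\|\theta-\theta_0\|_\infty\lesssim p_k(\|\theta-\theta_0\|+p_k^{-q})$.*

*Proof.* By (A3) and the boundedness of $\theta_0$,

$$\|u\|^2\asymp\int_0^\tau Eu(X,t)^2dt=\tau\,u_\beta^\top\operatorname{Var}(X)u_\beta+\|u_g+u_\beta^\top EX\|_{L^2}^2,$$

so (A2) gives (i). Part (ii) is Jackson's theorem for $\mathcal S^q$. The $m$th orthonormal Legendre polynomial on $[0,\tau]$ is bounded by $\sqrt{(2m+1)/\tau}$, so Cauchy–Schwarz gives the first bound in (iii). The second follows by applying it to $\theta$ minus the approximant in (ii). □

By (i), the matrix $\mathcal I=\Lambda\{(x-\mu)(x-\mu)^\top\}$ is nonsingular, and the $P_j$ are bounded uniformly in $j$ and $\rho$.

We use one concentration inequality, the Bernstein form of Pinelis (1994, Theorem 3.4). Let $d_i$ be martingale differences in a separable Hilbert space, with $\|d_i\|\le a$ and $\sum_iE_{i-1}\|d_i\|^2\le b^2$. Then $\Pr(\|\sum d_i\|\ge y)\le2\exp\{-y^2/(2b^2+2ay/3)\}$. In particular,

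$$\Pr\Big(\Big\|\sum_id_i\Big\|\ge\lambda(a+b)\Big)\le2e^{-\lambda/2}\qquad(\lambda\ge1). \tag{6}$$

### A.1. Technical Details for the Linear Recursion

The population counterpart of $\tilde H_k/N_k$ is the operator $Q_k$ on $V_k$ with $\langle Q_ku,v\rangle=N_k^{-1}\sum_{j\le k}n_j\langle P_ju,P_jv\rangle$. The self-adjoint operator $L_k=(Q_k-I)\Pi_k$ satisfies

$$\langle L_kf,h\rangle=\frac1{N_k}\sum_{j\le k}n_j\big\{\langle P_j\Pi_kf,P_j\Pi_kh\rangle-\langle f,\Pi_kh\rangle\big\}. \tag{7}$$

The $j$th term vanishes unless $\bar p_j<p_k$, which forces $N_j<\rho^{-1/\nu}N_k$. Hence $\|L_k\|\le C'\rho^{-1/\nu}$, with $C'$ independent of $\rho$.

Put $\epsilon=\nu/(2\kappa)<1/8$, and take $\rho$ so large that $\|L_k\|\le\epsilon/2$. Define

$$G_k=Q_k^{-1},\qquad K_k=(I-G_k)\Pi_k=L_k-L_k^2+L_k^3-\cdots.$$

These operators are deterministic and self-adjoint, with $\|K_k\|\le\epsilon$ and $K_1=0$.

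**Lemma A.2** (Stability). *Let $0\le\alpha\le1-\nu$, and consider any norm in which every $K_j$ has operator norm at most $\epsilon$. Suppose that, for $k\le m$,*

$$N_ky_k=f_k+\sum_{j=2}^kn_jK_jy_{j-1} \tag{8}$$

*and $\|f_k\|\le cN_k^{1-\alpha}$. Then $\|y_k\|\le2cN_k^{-\alpha}$ for $k\le m$.*

*Proof.* By induction and (4), the sum in (8) has norm at most $2c\epsilon\kappa\sum_{j\le k}n_jN_j^{-\alpha}\le cN_k^{1-\alpha}$. □

### A.2. Proof of Theorem 4.1

Since $q\ge2$ and $\nu<1/4$, we have $r>\nu$. Fix $\eta>0$ so small that

$$\alpha:=2r-\nu-4\eta>r.$$

Note that $\alpha<1-2\nu$.

**Lemma A.3** (Linearization). *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim\exp(-n_1^\eta/4)$ on which, for every $k$, the update (2) has a unique solution and (1) holds with $\|R_k\|\lesssim N_k^{1-\alpha}$.*

*Proof.* Put $\lambda_k=N_k^\eta$ and $a_k=N_k^{2\eta-r}$, so that

$$p_k^{-q}+\lambda_k\sqrt{p_k/N_k}\lesssim a_k/\lambda_k,\qquad p_ka_k\lesssim N_k^{-2\eta},\qquad p_ka_k^2\asymp N_k^{-\alpha}. \tag{9}$$

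Since $\tilde H_0=0$, the starting value does not affect (2), and we set $\tilde\theta_0=\Pi_1\theta_0$. We construct $\mathcal E$ and then show by induction that $\|z_k\|\le a_k$ on it.

**The event.** Let $D_j[u,v]=(\Lambda_j-n_j\Lambda)(P_ju\,P_jv)$ on $\Theta$. By Lemma A.1, one subject's contribution to $\xi_j$ has norm $O(p_j)$ and second moment $O(p_j)$. Its contribution to $D_j$ has operator norm $O(1)$ and rank $O(p_j)$, hence Hilbert–Schmidt norm $O(\sqrt{p_j})$. By (6), for $0\le l<k$, each of the bounds

$$\Big\|\sum_{l<j\le k}G_j\xi_j\Big\|\lesssim\lambda_k\big\{\sqrt{(N_k-N_l)p_k}+p_k\big\}, \tag{10}$$

$$\Big\|\sum_{l<j\le k}D_j\Big\|\lesssim\lambda_k\sqrt{(N_k-N_l)p_k} \tag{11}$$

fails with probability at most $2e^{-\lambda_k/2}$.

Let $\mathcal A_k$ be the event that the first $k$ updates have unique solutions, that $\|z_j\|\le a_j$ for $1\le j\le k$, and that (11) holds with $l=0$. It is determined by the first $k$ batches. Let $\mathcal A_0$ be the sure event.

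On $\mathcal A_{k-1}$, Lemma A.1 gives $\|z_j\|_\infty\lesssim p_ja_j$ for $1\le j<k$. It also gives $\|z_{k-1}\|\lesssim a_k$ and $\|z_{k-1}\|_\infty\lesssim p_ka_k$, including when $k=1$. Put $\hat Q_k=(\tilde H_{k-1}+n_kI)/N_k$ on $V_k$. By (3), (5) and (11),

$$N_k\|\hat Q_k-Q_k\|\lesssim\sum_{j<k}n_jp_ja_j+\lambda_k\sqrt{N_kp_k}\lesssim N_kp_ka_k.$$

Thus $\hat G_k=\hat Q_k^{-1}$ exists, depends only on past batches, and satisfies

$$\|\hat G_k-G_k\|\lesssim p_ka_k. \tag{12}$$

Let $S_k=U_k(\tilde\theta_{k-1})\in V_k$. By (5), each subject contributes $O(a_k)$ to $S_k-\xi_k$. The mean of $S_k$ given the past is

$$\bar S_k=-n_k\Pi_k(e^{z_{k-1}}-1)=-n_k\Pi_kz_{k-1}+O(n_kp_ka_k^2). \tag{13}$$

On $\mathcal A_{k-1}$ define

$$m_k=(\hat G_k-G_k)\xi_k+\hat G_k(S_k-\xi_k-\bar S_k),$$

and put $m_k=0$ elsewhere. Given the past, $m_k$ is a sum of $n_k$ independent centered terms, each of norm $O(p_k^2a_k)$ and second moment $O(p_k^3a_k^2)$. Since $N_jp_j^3a_j^2$ is of the order of a positive power of $N_j$, we may apply (6), subject by subject, with $a,b\lesssim(N_kp_k^3a_k^2)^{1/2}$. Except with probability $2e^{-\lambda_k/2}$,

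$$\Big\|\sum_{j\le k}m_j\Big\|\lesssim\lambda_k(N_kp_k^3a_k^2)^{1/2}\lesssim N_kp_ka_k^2. \tag{14}$$

Let $\mathcal E$ be the event that (10), (11) and (14) hold for all $0\le l<k$. The $N_k$ are distinct integers with $N_k\ge k$, so

$$\Pr(\mathcal E^c)\le\sum_{N\ge n_1}6Ne^{-N^\eta/2}\lesssim e^{-n_1^\eta/4}.$$

**One update.** Work on $\mathcal E$, and suppose that $\mathcal A_0,\dots,\mathcal A_{k-1}$ hold. By (10) with $l=k-1$,

$$\|S_k\|\lesssim\lambda_k(\sqrt{n_kp_k}+p_k)+n_ka_k. \tag{15}$$

In particular, $\|S_k\|\le cN_ka_k$ for a constant $c$.

Equation (2) says that $\tilde\theta_k-\tilde\theta_{k-1}$ is a critical point on $V_k$ of the convex function

$$\Phi(\delta)=-\ell_k(\tilde\theta_{k-1}+\delta)+\tfrac12\tilde H_{k-1}[\delta,\delta],$$

whose gradient at zero is $-S_k$. On the ball $\|\delta\|\le3ca_k$, equations (5) and (11), the latter with $l=k-1$, give

$$\|\nabla^2\Phi(\delta)-N_k\hat Q_k\|\lesssim n_kp_ka_k+\lambda_k\sqrt{n_kp_k}.$$

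For large $n_1$ we therefore have $\nabla^2\Phi\succeq N_kI/2$ on the ball, and the radial derivative of $\Phi$ is positive on its boundary. So $\Phi$ has a critical point $\delta_k$ in the ball, and by convexity it has no other.

From $S_k=\int_0^1\nabla^2\Phi(y\delta_k)\delta_k\,dy$ we get $\|\delta_k\|\le2\|S_k\|/N_k$, and then

$$\|N_k\hat Q_k\delta_k-S_k\|\lesssim\big(n_kp_ka_k+\lambda_k\sqrt{n_kp_k}\big)\frac{\|S_k\|}{N_k}\lesssim n_kp_ka_k^2.$$

For the last inequality, the first product is bounded using $\|S_k\|\le cN_ka_k$. By (15), the second is $O\big(n_k\lambda_k^2p_k^{3/2}/N_k+n_ka_k\lambda_k\sqrt{p_k/N_k}\big)$, and (9) applies.

Now $\hat G_kS_k=G_k\xi_k+m_k+\hat G_k\bar S_k$. Multiplying by $\hat G_k$ and using (12) and (13), we obtain

$$N_k\delta_k=G_k\xi_k+m_k-n_kG_k\Pi_kz_{k-1}+O(n_kp_ka_k^2).$$

**Summation.** Since $\tilde\theta_{k-1}\in V_k$, we have $z_{k-1}=\Pi_kz_{k-1}+b_k$. Hence

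$$N_kz_k-N_{k-1}z_{k-1}=N_k\delta_k+n_kz_{k-1}=G_k\xi_k+n_kb_k+n_kK_kz_{k-1}+m_k+O(n_kp_ka_k^2).$$

Summing over batches, with $N_0=0$, and using (14) gives (1) up to index $k$, with the stated remainder bound.

This is a recursion of the form (8). By (9), (10) and $\|b_j\|\lesssim p_j^{-q}$, its input at each index $j\le k$ is $O(N_j^{1+\eta-r})$. Lemma A.2 yields $\|z_k\|\le C''a_k/\lambda_k$. The only bounds on earlier iterates that we used were $\|z_j\|\le a_j$, so $C''$ does not depend on $k$. Once $n_1^\eta\ge C''$, the event $\mathcal A_k$ holds and the induction closes. □

*Proof of Theorem 4.1.* By linearity, $z_k=z_k^\xi+z_k^b+z_k^R$ on $\mathcal E$. The three terms solve (8) with the respective inputs $\sum_{j\le k}G_j\xi_j$, $\sum_{j\le k}n_jb_j$ and $R_k$. The first is defined on the whole sample space, and the second is deterministic. Lemma A.2 gives

$$\|z_k^b\|\lesssim N_k^{-q\nu},\qquad\|z_k^R\|\lesssim N_k^{-\alpha}. \tag{16}$$

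For the first term, use the norm $\sup_{\|v\|\le1}(E\langle Z,v\rangle^2)^{1/2}$ on random vectors $Z$. The deterministic operators $K_j$ still have norm at most $\epsilon$, and by independence the input has norm $O(\sqrt{N_k})$. Lemma A.2 gives

$$E\langle z_k^\xi,v\rangle^2\lesssim\|v\|^2/N_k. \tag{17}$$

Since $z_k^\xi\in V_k$, summing over an orthonormal basis gives $E\|z_k^\xi\|^2\lesssim p_k/N_k$. Together with (16) and Lemma A.1(i), this proves the theorem. □

### A.3. Proof of Theorem 4.2

The bias of $\tilde\beta_k$ will be bounded by the product of the approximation errors of $g_0$ and $\mu$. If $\mu$ is Lipschitz, or if $\nu>1/(2q+1)$, Cauchy–Schwarz suffices: one can take $s=2$ below and skip Lemmas A.4 and A.5. In general, censoring can make $\mu$ jump, and we use Hölder's inequality instead.

Both $w$ and $\mu$ have bounded variation, and $w$ is bounded away from zero. This follows from (A1)–(A3), because $t\mapsto E[1(Y\ge t)f(X)]$ is a difference of monotone functions for bounded $f$.

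Let $\sigma(t)=\sqrt{t(\tau-t)}$. For $1<s<\infty$, let $\|f\|_s$ be the $L^s$ norm of $f\sqrt\sigma$ under the finite measure $\Lambda/\sigma$. Then $\|f\|_2=\|f\|$ and $\|f\|_s\lesssim\|f\|_\infty$. If $1/s+1/s'=1$, the norms $\|\cdot\|_s$ and $\|\cdot\|_{s'}$ are dual under $\langle\cdot,\cdot\rangle$.

The substitution $t=\tau(1-\cos\phi)/2$ gives $\sigma=\tau|\sin\phi|/2$ and $dt/\sigma=d\phi$. It turns polynomials in $t$ into even trigonometric polynomials of the same degree.

Let $F_p$ be the Fejér mean of degree $p$, whose kernel satisfies $0\le J_p(y)\lesssim\min\{p,1/(py^2)\}$ for $|y|\le\pi$. A function $f$ of bounded variation on the circle has $\|f(\cdot+y)-f\|_{L^s}\lesssim|y|^{1/s}$. Integrating this against $J_p$ gives

$$\|F_pf-f\|_{L^s(d\phi)}\lesssim p^{-1/s}. \tag{18}$$

**Lemma A.4** (Polynomial projections). *Let $\omega$ have bounded variation on $[0,\tau]$, with $\inf\omega>0$. For $1<s<\infty$, the orthogonal projections of $L^2(\omega\,dt)$ onto polynomials of degree at most $p$ are bounded in $\|\cdot\|_s$, uniformly in $p$.*

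*Proof.* The named facts used here are in Szegő (1975) and Zygmund (1959). We may assume that $p$ is large. Write $\operatorname{Av}$ for the average over the circle, and put $\Omega=\omega|\sin\phi|$, $\zeta=e^{i\phi}$ and $n=2p+1$. Let $\varphi_j(\zeta)$ be the orthonormal polynomials for the weight $\Omega$.

Our projection is the restriction to even functions of the $L^2(\Omega)$ projection onto $\zeta^{-p}\operatorname{span}(1,\dots,\zeta^{n-1})$. Up to unimodular factors, its kernel is given by the Christoffel–Darboux formula

$$\sum_{j<n}\varphi_j(\zeta)\overline{\varphi_j(\zeta')}=\frac{\varphi_n^*(\zeta)\overline{\varphi_n^*(\zeta')}-\varphi_n(\zeta)\overline{\varphi_n(\zeta')}}{1-\zeta\overline{\zeta'}},$$

where $|\varphi_n^*|=|\varphi_n|$ on the circle. By M. Riesz's theorem, the principal value operator with kernel $1/(1-\zeta\overline{\zeta'})$ is bounded on $L^s(d\phi)$. It therefore suffices to bound $A=\max|\varphi_n|^2|\sin\phi|$ uniformly in $n$.

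We first approximate $1/\Omega$. Let $\chi=\operatorname{sign}(\sin\phi)$ and $\Gamma=F_p(1/\omega)\,F_p\chi/\sin\phi$. Since $F_p\chi$ is odd, $\Gamma$ is a trigonometric polynomial of degree less than $n$. For $0\le\phi\le\pi/2$,

$$F_p\chi(\phi)=\frac1\pi\int_0^\phi\{J_p(y)-J_p(\pi-y)\}\,dy\gtrsim\min(1,p\phi),$$

because $J_p(y)\gtrsim p$ for $y\le1/p$, while $J_p(\pi-y)\le2/p$. Now $\Gamma\Omega=\omega F_p(1/\omega)\cdot\chi F_p\chi$, so symmetry and (18) give

$$\min(1,n|\sin\phi|)\lesssim\Gamma\Omega\lesssim1,\qquad\operatorname{Av}(\Gamma\Omega-1)^2\lesssim1/n.$$

Let $\psi(y)=y-1-\log y\ge0$. Where $n|\sin\phi|\ge1$, we have $\psi(\Gamma\Omega)\lesssim(\Gamma\Omega-1)^2$. Elsewhere, $\psi(\Gamma\Omega)\lesssim1-\log(n|\sin\phi|)$. Hence $\operatorname{Av}\psi(\Gamma\Omega)\lesssim1/n$.

By the Fejér–Riesz theorem, $\Gamma=|W|^2$ for a polynomial $W$ of degree $n$ with all zeros in the closed unit disc. Let $c_W$ and $c_\varphi$ be the leading coefficients of $W$ and $\varphi_n$. Jensen's formula gives $\operatorname{Av}\log\Gamma=\log|c_W|^2$ and $\operatorname{Av}\log|\varphi_n|^2\ge\log|c_\varphi|^2$. Bessel's inequality gives $|c_W/c_\varphi|^2\le\operatorname{Av}(\Gamma\Omega)$. Since $\operatorname{Av}(|\varphi_n|^2\Omega)=1$,

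$$\operatorname{Av}\psi(|\varphi_n|^2\Omega)=-\operatorname{Av}\log(|\varphi_n|^2\Omega)\le\log\operatorname{Av}(\Gamma\Omega)-\operatorname{Av}\log(\Gamma\Omega)\le\operatorname{Av}\psi(\Gamma\Omega)\lesssim\frac1n.$$

Finally, $|\varphi_n|^4\sin^2\phi$ is a trigonometric polynomial of degree at most $2n+2$ with maximum $A^2$. By Bernstein's inequality, its derivative is bounded by $(2n+2)A^2$. So $|\varphi_n|^2\Omega\gtrsim A$ on an arc of length $1/(2n+2)$. As $\psi(y)\ge y/2-1$, the last display forces $A\lesssim1$. □

**Lemma A.5** (Sieve projections). *For $1<s<\infty$, the operators $\Pi_k$ and $P_j\Pi_k$ are bounded in $\|\cdot\|_s$, uniformly in $j$, $k$ and $\rho$.*

*Proof.* Under $\Lambda$, the variable $t$ has density $w$, and the conditional mean of $x$ given $t$ is $\mu(t)$. Hence

$$u_\beta=\mathcal I^{-1}\Lambda\{(x-\mu)u\}\qquad(u\in\Theta). \tag{19}$$

Let $s\ge2$ and $u=\Pi_kf$. Then $|u_\beta|\lesssim\|f\|\lesssim\|f\|_s$. By the normal equations, $u_g$ is the $L^2(w\,dt)$ polynomial projection of the conditional mean of $f-x^\top u_\beta$ given $t$. Conditioning on $t$ contracts $\|\cdot\|_s$, so Lemma A.4 bounds $\Pi_k$. Duality covers $s<2$.

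By (19) and Hölder's inequality, $|u_\beta|+\|u_g\|_s\lesssim\|u\|_s$ for $u\in V_k$. Lemma A.4 with $\omega=1$ therefore bounds $P_j$ on $V_k$. □

*Proof of Theorem 4.2.* Since $(q+1)\nu>1/2$, we can fix $s\in(1,2]$ with $(q+1/s)\nu>1/2$. This exponent is less than $3/4$. Since $2q-1\ge q+1$ and $\nu<1/4$,

$$2r-\nu=\min\{(2q-1)\nu,\,1-2\nu\}>1/2,$$

so we can choose $\eta$ in Section A.2 with $\alpha>1/2$.

By (7) and Lemma A.5, the bound $\|L_k\|\le C'\rho^{-1/\nu}$ also holds in $\|\cdot\|_s$ and $\|\cdot\|_{s'}$, with a new $C'$ independent of $\rho$. Take $\rho$ so large that these norms are at most $\epsilon/2$. In both norms, and in $\|\cdot\|$, the series for $K_k$ then gives $\|K_kf\|\le2\|L_kf\|\le\epsilon\|f\|$.

**The efficient direction.** Let $v^*$ be one coordinate of $\mathcal I^{-1}\{x-\mu(t)\}$. By (19), $\langle z_k,v^*\rangle$ is the corresponding coordinate of $\tilde\beta_k-\beta_0$. Likewise, $M_j(v^*)$ is that coordinate of $\sum_i\mathcal I^{-1}\ell_{ji}^*$.

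By (18), $v^*$ is within $O(p_j^{-1/s})$ of $V_j$ in $\|\cdot\|_s$. For $j\le k$, the bounded operator $P_j\Pi_k$ fixes $V_j$, so

$$\|P_j\Pi_kv^*-v^*\|_s\lesssim p_j^{-1/s}.$$

Because $P_j$ preserves $u_\beta$, equation (19) gives $\langle v^*,\Pi_kh\rangle=\langle v^*,P_j\Pi_kh\rangle$. Thus (7) becomes

$$\langle L_kv^*,h\rangle=\frac1{N_k}\sum_{j\le k}n_j\langle P_j\Pi_kv^*-v^*,P_j\Pi_kh\rangle.$$

Using duality, (4) and $P_k\Pi_k=\Pi_k$, we conclude that

$$\|v^*-\Pi_kv^*\|_s+\|K_kv^*\|_s\lesssim p_k^{-1/s}. \tag{20}$$

The same argument proves (20) with $2$ in place of $s$. We now pair each of the three parts of $z_k$ with $v^*$.

**Remainder.** By (16), $N_k|\langle z_k^R,v^*\rangle|\lesssim N_k^{1-\alpha}$ on $\mathcal E$.

**Bias.** Lemmas A.1(ii) and A.5 give $\|b_j\|_{s'}\lesssim p_j^{-q}$. Lemma A.2 in this norm then gives $\|z_j^b\|_{s'}\lesssim p_j^{-q}$. Since $b_j$ is orthogonal to $V_j$, Hölder's inequality and (20) yield

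$$N_k\langle z_k^b,v^*\rangle=\sum_{j\le k}n_j\langle b_j,v^*-\Pi_jv^*\rangle+\sum_{j=2}^kn_j\langle z_{j-1}^b,K_jv^*\rangle=O\big(N_k^{1-(q+1/s)\nu}\big).$$

**Noise.** Since $G_j\Pi_j=\Pi_j-K_j$,

$$N_k\langle z_k^\xi,v^*\rangle-\sum_{j\le k}M_j(v^*)=\sum_{j\le k}M_j(\Pi_jv^*-v^*-K_jv^*)+\sum_{j=2}^kn_j\langle z_{j-1}^\xi,K_jv^*\rangle.$$

Apply (20) with exponent $2$. By independence, the first sum on the right has second moment $O(\sum_jn_j/p_j)$. By (17) and Minkowski's inequality, the second has root mean square $O(\sum_jn_j/\sqrt{N_jp_j})$. Both sums therefore have root mean square $O(N_k^{(1-\nu)/2})$.

Dividing the three bounds by $\sqrt{N_k}$ proves the expansion in the theorem, with

$$\eta'=\min\{\alpha-\tfrac12,\ (q+1/s)\nu-\tfrac12,\ \nu/2\}>0.$$

The vectors $\mathcal I^{-1}\ell_{ji}^*$ are i.i.d. with mean zero and covariance $\mathcal I^{-1}$. The central limit theorem and $\Pr(\mathcal E^c)\to0$ complete the proof. □
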